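# Bearing-Only Visual Homing in the Plane Without a Compass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study visual homing for a kinematic planar robot that sees the bearings of $N$ unknown landmarks, and knows neither their ranges nor its own heading relative to the stored home view. We give an explicit memoryless control law. The robot translates along the Average Landmark Vector, and it turns, always in the same direction, only when an inequality shows that its heading is wrong. Landmarks are always visible and are not obstacles: a bearing vector fades to zero inside an arbitrarily small disk around its landmark. With known correspondences, the robot converges to the home pose from every initial pose, unless the home and the landmarks lie on one circle or line. In that case the home view does not determine the home location. Without correspondences, the robot converges to the home location in almost every scene with $N\ge4$. Both statements extend to a unicycle with a panning camera.

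When no two home bearings are parallel, we prove more. The holonomic robot converges exponentially, and a dead zone keeps its final error proportional to small bearing noise. With known correspondences, a continuous memoryless law that homes and makes the home pose asymptotically stable in all solvable scenes exists if and only if the landmarks surround the home.

## I. INTRODUCTION

A robot stores a panoramic picture at a place to which it must return. It is then carried elsewhere and set down facing an unknown direction. From the stored picture and the current one it extracts the directions of a few landmarks, whose positions it does not know. Can it get back by a rule that maps these two sets of directions to a velocity, with no map and no further memory?

With a compass, the answer is yes. Tron and Daniilidis [1] proved that it suffices to follow the difference between the sums of the current and stored bearings. They left the compass-free case for future work, and proposed to estimate the missing rotation by epipolar geometry.

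That route is closed in the plane. Two lines in a plane generically meet, so two views impose no equation on the relative pose [2]. However many landmarks are seen, a generic pair of views of a scene is explained by a whole interval of headings. We show that the robot can nevertheless get home.

***Previous work.*** The snapshot model of insect homing [3] and the Average Landmark Vector (ALV) method [4] compare views in a common frame. So do the global convergence results of [1], [5] and the almost global result of [6], which also treats a limited field of view. The ALV method has the particular merit of needing no correspondences.

The laws of [7]–[9] avoid the compass by using angles between matched landmarks. As noted in [1], they come without a proof of global convergence. Bekris, Argyros and Kavraki [10] come closest to our goal. They reach arbitrary goals using three matched landmarks, by combining two laws with complementary domains in a path planning framework. Our aim is a single static feedback with a convergence proof.

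Trinh, Lee and Ahn [11] steer to a weighted Fermat–Weber point using only local bearings. Cheah, Deghat and Guivant [12] do the same for a unicycle, using the steering rule of [13]. These laws need no compass, but their target always lies in the convex hull of the landmarks.

Other compass-free methods use more information: epipolar geometry in space [14], several stored views [15], or feature scale [16]. A robot with odometry and memory could also triangulate the landmarks. To our knowledge, no memoryless law based on planar bearings alone has been proved to reach a general home outside the convex hull from all initial poses.

***Paper contributions.*** In §III we add a turning rule to the ALV method and prove global convergence without a compass. With correspondences, the result covers every scene in which the home view determines the home location. Without them, it covers almost every scene with at least four landmarks. No bound on the ranges and no separation of time scales is needed. The result does not assert collision avoidance; our model of contact with a landmark is given in §II and discussed in §III-D.

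In §IV we treat a unicycle with a panning camera, and in §V we treat bounded bearing noise. Our law attracts every trajectory, but it does not make the home pose Lyapunov stable. In §VI we show that, for pairwise non-parallel home bearings, this defect is unavoidable for continuous memoryless laws exactly when the home is outside the convex hull.

We use three known ideas. The translation law and its cost come from [1], [4]. A monotone search that stops when an error vanishes is familiar from universal adaptive control [17]. The obstruction in §VI is an index argument of the kind used by Brockett [18]. The new ingredient is a test, independent of the ranges, that rejects every wrong resting pose and never rejects the correct heading.

## II. NOTATION AND DEFINITIONS

A *scene* consists of a home location $x_g\in\mathbb R^2$, distinct landmarks $x_1,\dots,x_N\in\mathbb R^2$, and a radius $r$. We write $d_i(x)=\|x_i-x\|$ and $d_{gi}=d_i(x_g)$, and we require $0<r<\min_i d_{gi}$. The bearings are
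$$\beta_i(x)=\frac{x_i-x}{\rho_i(x)},\qquad \rho_i(x)=\max\{d_i(x),r\}.\tag{1}$$
Thus $\beta_i$ is the usual unit vector, except in the disk of radius $r$ around $x_i$, where it fades to zero. This gives a meaning to trajectories that touch a landmark. The radius can be arbitrarily small and is unknown to the controller.

The *home view* consists of the unit vectors $\beta_{gi}=\beta_i(x_g)$, and $m=\sum_i\beta_{gi}$. We always assume that some two home bearings are not parallel, where opposite vectors count as parallel. Hence $\|m\|<N$. We denote by $\delta\in[0,\pi/2]$ the smallest angle between the lines spanned by $\beta_{gi}$ and $\beta_{gj}$, $i\ne j$.

A *pose* is a pair $(x,\psi)$, where $\psi$ is the heading relative to the one at which the home view was taken. The *home pose* is $(x_g,0)$. With $R_\psi$ the rotation by $\psi$, the measurements and the dynamics are
$$b_i=R_\psi^T\beta_i(x),\qquad \dot x=R_\psi v,\qquad \dot\psi=\omega .\tag{2}$$
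The robot does not measure $\psi$.

For each home bearing $j$, let $L_j\subseteq\{1,\dots,N\}$, with $j\in L_j$, be the set of landmarks that the robot cannot tell apart from landmark $j$. Known correspondences mean $L_j=\{j\}$. No correspondences mean $L_j=\{1,\dots,N\}$. The *mismatch* between the two views is
$$W=\sum_{j=1}^N\ \min_{i\in L_j}\|b_i-\beta_{gj}\|\in[0,2N].\tag{3}$$

A pose is *matching* if $W=0$. A scene is *unambiguous* if every matching pose has $x=x_g$. It is *regular* if $x_g,x_1,\dots,x_N$ do not all lie on one circle or line, which requires $N\geq3$.

**Problem II.1.** Find inputs $(v,\omega)$, depending only on the current bearings $\{b_i\}$ and the home view, such that $x(t)\to x_g$ from every initial pose in every unambiguous scene.

We write $[s]_+=\max\{s,0\}$, $p\times q=p_1q_2-p_2q_1$, and $P_\beta=I-\beta\beta^T$. The letters $c,C$ denote positive constants that may depend on the scene and the controller parameters, and may change from line to line.

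## III. CONTROL OF A HOLONOMIC ROBOT

Fix any gain $k>0$. Fix $\mu\in[0,\frac15\sin\frac\delta2]$, with $\mu>0$ whenever $\delta>0$, and set
$$\eta(s)=\max\Big\{\mu s,\ \frac{s^2}{2N}\Big\}.\tag{4}$$
Our control law is
$$v=\sum_{i=1}^N b_i-m,\qquad \omega=k\big[\eta(W)-\|v\|\big]_+ .\tag{5}$$
The first equation is the ALV method, applied as if the heading were correct. The second makes the robot turn when the ALV is too short to account for the mismatch. The closed loop is bounded and globally Lipschitz, so solutions are unique and exist for all time.

### A. A test for the heading

With the correct heading, the bearing errors cannot cancel each other. The next lemma makes this quantitative. Its first part is a form of the monotonicity of bearings that underlies [1], [19]. What matters for us is that its second part contains no range.

**Lemma III.1.** *Let $y=x_g-x$ and $e_i=\beta_i(x)-\beta_{gi}$. Then*
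$$y^Te_i\ge\tfrac12(\rho_i+d_{gi})\|e_i\|^2,\tag{6}$$
$$\Big\|\sum_i e_i\Big\|\ge\eta\Big(\sum_i\|e_i\|\Big).\tag{7}$$

*Proof.* We have $y=\rho_i\beta_i-d_{gi}\beta_{gi}$. Since $\|\beta_{gi}\|=1$,
$$2\beta_i^Te_i=\|e_i\|^2-(1-\|\beta_i\|^2),\qquad -2\beta_{gi}^Te_i=\|e_i\|^2+(1-\|\beta_i\|^2).$$
Therefore
$$2y^Te_i=(\rho_i+d_{gi})\|e_i\|^2+(d_{gi}-\rho_i)(1-\|\beta_i\|^2).$$
The last term vanishes if $\|\beta_i\|=1$. Otherwise $\rho_i=r<d_{gi}$ and it is positive. This proves (6).

If $y=0$, both sides of (7) vanish. Otherwise let $\hat y=y/\|y\|$, $A=\|\sum_ie_i\|$ and $S=\sum_i\|e_i\|$. As $\|y\|\le\rho_i+d_{gi}$, (6) gives
$$A\ge\sum_i\hat y^Te_i\ge\tfrac12\sum_i\|e_i\|^2\ge \frac{S^2}{2N}.$$

It remains to prove $A\ge\mu S$ when $\delta>0$. From $P_{\beta_{gi}}y=\rho_iP_{\beta_{gi}}e_i$ we get $\rho_i\|e_i\|\ge\|P_{\beta_{gi}}y\|$. So (6) also gives
$$\hat y^Te_i\ge\tfrac12\|P_{\beta_{gi}}\hat y\|\,\|e_i\|.$$
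At most one home bearing line makes an angle smaller than $\delta/2$ with the line of $y$. Hence there is an index $l$ such that $\|P_{\beta_{gi}}\hat y\|\ge s:=\sin(\delta/2)$ for all $i\ne l$.

Put $S'=\sum_{i\ne l}\|e_i\|$. Summing over $i$ gives $A\ge sS'/2$. The triangle inequality gives $\|e_l\|\le A+S'$. Thus $S\le A+2S'\le5A/s$. ∎

It follows that the robot cannot turn past the correct heading, wherever it happens to be.

**Lemma III.2.** *At every pose, $0\le\omega(x,\psi)\le3kN\operatorname{dist}(\psi,2\pi\mathbb Z)$. Consequently, along any motion with $0\le\dot\psi\le\omega(x,\psi)$, the heading converges and $\int_0^\infty\dot\psi\,dt<2\pi$.*

*Proof.* For $\psi\in2\pi\mathbb Z$ we have $v=\sum_ie_i$ and $W\le\sum_i\|e_i\|$. Hence $\omega=0$ by (7). Both $W$ and $\|v\|$ are $N$-Lipschitz in $\psi$, and $\eta$ is $2$-Lipschitz on $[0,2N]$. This proves the bound.

Choose the representative $\psi(0)\in(-2\pi,0]$. Since $0\le\dot\psi\le3kN|\psi|$, Gronwall's inequality shows that $\psi$ never becomes positive. It is also nondecreasing. ∎

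### B. Global convergence

**Proposition III.3.** *In every scene, every trajectory of (2), (5) converges to a matching pose.*

*Proof.* By Lemma III.2, $\psi(t)\to\psi_\infty$ and $\int_0^\infty\omega\,dt<2\pi$.

***Step 1) A cost for each heading.*** Let $\ell(s)=s$ for $s\ge r$, and $\ell(s)=(s^2+r^2)/(2r)$ for $0\le s<r$. Define
$$\varphi(x,\psi)=\sum_i\Big(\ell(d_i)-(R_\psi\beta_{gi})^T(x_i-x)\Big).\tag{8}$$
For $\psi=0$ and away from the landmarks, this is the cost that [1] associates with the ALV method. It is $C^1$ and convex in $x$. It is nonnegative because $\ell(s)\ge s$. Moreover,
$$-\operatorname{grad}_x\varphi=\sum_i\beta_i-R_\psi m=R_\psi v.$$
We also have $\varphi\ge(N-\|m\|)\|x\|-2\sum_i\|x_i\|$. Since $\|m\|<N$, the cost is radially unbounded, uniformly in $\psi$, and
$$|\partial_\psi\varphi|\le\sum_id_i\le C(1+\varphi).\tag{9}$$

***Step 2) The robot slows down.*** Along a trajectory,
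$$\dot\varphi\le-\|v\|^2+C\omega(1+\varphi).\tag{10}$$
Thus $1+\varphi(t)\le e^{2\pi C}(1+\varphi(0))$, and $x$ is bounded. Integrating (10) now gives $\int_0^\infty\|v\|^2dt<\infty$. Therefore
$$\int_t^{t+1}\big(\|v\|+\|\dot x\|+\omega\big)\,ds\to0\qquad\text{as }t\to\infty.\tag{11}$$

***Step 3) Limit points are matching.*** By (5), $\eta(W)\le\|v\|+\omega/k$. Suppose that $x(t_n)\to\bar x$ with $t_n\to\infty$. By (11) there are times $s_n\in[t_n,t_n+1]$ at which $\|v\|+\omega\to0$, and $x(s_n)\to\bar x$ as well. By continuity, $W(\bar x,\psi_\infty)=0$.

Only finitely many positions have this property. Indeed, take two non-parallel home bearings, say $\beta_{g1}$ and $\beta_{g2}$. The point $\bar x$ lies on a line of direction $R_{\psi_\infty}\beta_{g1}$ through a landmark, and on a line of direction $R_{\psi_\infty}\beta_{g2}$ through a landmark. This leaves at most $N^2$ points. The limit set of a bounded continuous curve is connected, so it is a single point. ∎

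We next determine when a matching pose must be at home. Part (a) is the classical "danger circle" condition of surveying.

**Proposition III.4.**

*(a) With known correspondences, the home pose is the only matching pose of a regular scene, with headings taken modulo $2\pi$. In a scene that is not regular, poses with $x\ne x_g$ have exactly the home view.*

*(b) Let $N\ge4$, fix a home view with $\delta>0$, and let the sets $L_j$ be arbitrary. Then the scene is unambiguous for all ranges $(d_{g1},\dots,d_{gN})$ outside a set of Lebesgue measure zero.*

The proof is in Appendix A. Together, Lemma III.2 and the two propositions give our main result.

**Theorem III.5.** *For the model (1)–(2) and any gain $k>0$, the law (5) solves Problem II.1, and the robot turns through less than $2\pi$ in total. In particular, from every initial pose:*

1. *with known correspondences, the robot converges to the home pose in every regular scene;*
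2. *with no correspondences, it converges to the home location in almost every scene with $N\ge4$.*

Regularity cannot be dropped for any controller, even one with memory. By Proposition III.4(a), two different homes would then produce the same stored view of the same landmarks. The controller would behave identically for both.

### C. Rate of convergence

Let $\alpha_i(x,\psi)$ be the angle of $b_i$, and let $\alpha_{gi}$ be the angle of $\beta_{gi}$. At any pose with $x=x_g$, the Jacobian $J$ of $\alpha=(\alpha_1,\dots,\alpha_N)$ has rows
$$J_i=\begin{bmatrix}d_{gi}^{-1}\sin\alpha_{gi}&-d_{gi}^{-1}\cos\alpha_{gi}&-1\end{bmatrix}.\tag{12}$$
A vector $(\xi,\tau)\in\mathbb R^2\times\mathbb R$ is in its kernel exactly when $\tau\|p\|^2+p\times\xi=0$ for all $p=x_i-x_g$. For $(\xi,\tau)\neq0$ this is the general equation of a circle or line through $x_g$. Hence $J$ has rank $3$ if and only if the scene is regular. This leads to the next two results, proved in Appendix B.

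**Lemma III.6.** *Suppose that $\delta>0$ and the scene is unambiguous. The set $M$ of matching poses is finite modulo $2\pi$, and each $(x_g,\psi_0)\in M$ satisfies $R_{\psi_0}m=m$. Moreover, at every pose,*
$$W(x,\psi)\ge c\min\{1,\operatorname{dist}((x,\psi),M)\}.$$

**Proposition III.7.** *Under the same assumptions, there is $\lambda>0$ such that every trajectory of (2), (5) satisfies*
$$\|x(t)-x_g\|+|\psi(t)-\psi_\infty|=O(e^{-\lambda t}).$$
*The implied constant depends on the trajectory.*

### D. Contact with landmarks, and motion in 3-D

It is common to use unit bearings everywhere and to assume that collisions do not occur, as in [12]. A trajectory of that model which keeps a positive distance from the landmarks is a trajectory of ours for small $r$, so it is covered.

With a wrong heading, however, the ALV can lead the robot onto a landmark. Our proof then relies on the fading in (1). In the following scenes the fading is not needed.

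**Proposition III.8.** *Use unit bearings, that is, $r=0$. Suppose that $\|m\|>1+\|\sum_{i\ne j}\beta_i(x_j)\|$ for every $j$. Then every Filippov solution of (2), (5) converges to a matching pose.*

*Proof.* At $x=x_j$, every Filippov velocity $\dot x$ is within distance $1$ of $\sum_{i\ne j}\beta_i(x_j)-R_\psi m$, so it is nonzero. On the other hand, $\dot x=0$ almost everywhere on the set of times at which $x=x_j$. That set therefore has measure zero, and (2), (5) hold almost everywhere.

Lemmas III.1 and III.2 hold for $r=0$ away from the landmarks, and $\varphi$ is locally Lipschitz. So Steps 1 and 2 of Proposition III.3 apply almost everywhere along the solution. In Step 3, the point $\bar x$ is not a landmark, because $\|v\|$ is bounded below near the landmarks. The rest is unchanged. ∎

For fixed non-collinear landmarks, the hypothesis holds whenever the home is far enough away, since then $\|m\|$ is close to $N$.

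The proofs of Lemmas III.1–III.2 and Proposition III.3 do not use the dimension. They also give convergence to a matching pose in $\mathbb R^3$ when the vertical is known and $R_\psi$ is a rotation about it. They apply as well to a ground robot that measures 3-D bearings of landmarks off its plane. In that case we take $\mu=0$ and replace $v$ by its horizontal part, which preserves the quadratic bound in (7) because $y$ is horizontal. No contact can then occur.

## IV. CONTROL OF A UNICYCLE

Consider a unicycle with unknown orientation $\theta$, governed by
$$\dot x=\nu h,\qquad\dot\theta=\omega_u,\qquad h=[\cos\theta\ \ \sin\theta]^T.$$
Its orientation is needed for steering, so we let the camera pan through a known angle $\sigma$. The camera heading is then $\psi=\theta+\sigma$. With a fixed camera, $\sigma$ can instead be a single stored number by which the image is rotated.

Compute $v$ and $\omega$ from (5) in the camera frame. For any $k_\nu,k_\theta>0$, set
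$$\begin{bmatrix}p\\q\end{bmatrix}=R_\sigma v,\qquad \nu=k_\nu p,\qquad\omega_u=k_\theta q,\qquad\dot\sigma=\omega-\omega_u .\tag{13}$$
The rules for $\nu$ and $\omega_u$ are those of [12], [13]. The pan rate cancels the steering, so that $\dot\psi=\omega$.

**Theorem IV.1.** *With the bearing model (1) and the law (13), the camera pose $(x,\psi)$ converges to a matching pose, in every scene and from every initial state. In particular, statements 1 and 2 of Theorem III.5 hold for the camera pose.*

*Proof.* Lemma III.2 applies because $\dot\psi=\omega$. Let $u=R_\psi v$ and $h^\perp=R_{\pi/2}h$. Then $p=h^Tu$ and $q=(h^\perp)^Tu$. In place of (10) we have
$$\dot\varphi\le-k_\nu p^2+C\omega(1+\varphi).$$
As before, $x$ is bounded and $\int_0^\infty p^2dt<\infty$. The function $p$ is Lipschitz in time, so $p\to0$.

Since $u$ is a Lipschitz function of $(x,\psi)$, we have $\|\dot u\|\le C(|p|+\omega)$ almost everywhere. Integrating $\dot p=k_\theta q^2+h^T\dot u$ gives
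$$k_\theta\int_t^{t+1}q^2ds\le|p(t+1)|+|p(t)|+C\int_t^{t+1}(|p|+\omega)\,ds\to0 .$$
As $\|v\|^2=p^2+q^2$, this proves (11). Step 3 of Proposition III.3 completes the proof. ∎

Since $\|v\|\le2N$ and $\omega\le2kN$, any symmetric bounds on the inputs can be met by choosing the gains.

## V. SENSITIVITY ANALYSIS

Noise could carry the heading just past its correct value and start another full turn. A dead zone prevents this.

Return to the holonomic robot. Suppose that each stored bearing and each current bearing has an error of norm at most $\varepsilon$. The errors in the current bearings may be arbitrary measurable functions of time. The computed quantities $\hat v$ and $\hat W$ then differ from $v$ and $W$ by at most $\Delta=2N\varepsilon$. We apply the inputs $\hat v$ and
$$\hat\omega=k\Big[\eta\big([\hat W-\Delta]_+\big)-\|\hat v\|-\Delta\Big]_+ .\tag{14}$$
Choosing $\mu$ requires only a lower bound on $\delta$, which the noisy home view provides when $\varepsilon$ is small.

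**Theorem V.1.** *Suppose that $\delta>0$ and the scene is unambiguous. There are $\varepsilon_0,C>0$, independent of the initial pose and of the errors, with the following property. For $0<\varepsilon\le\varepsilon_0$, every trajectory turns through less than $2\pi$ and satisfies*
$$\limsup_{t\to\infty}\|x(t)-x_g\|\le C\varepsilon .$$

The proof is in Appendix C.

## VI. LIMITS ON STABILITY

In this section correspondences are known. Under (5), a robot that starts at $(x_g,\psi)$ with small $\psi>0$ makes almost a full turn. So the home pose attracts every trajectory but is not Lyapunov stable. We now determine when some other law can do better.

Fix a home view with $N\ge3$ and $\delta>0$. A *law* is a continuous map $\kappa:(b_1,\dots,b_N)\mapsto(v,\omega)$. It is *universal* if, in every regular scene with this home view, every solution satisfies $x(t)\to x_g$. Theorem III.5 shows that universal laws exist.

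Since no two home bearings are opposite, exactly one of two cases occurs. Either $x_g$ is interior to the convex hull of the landmarks, or the home bearings lie in an open half-plane. The home view alone decides which. In the second case we choose axes so that all $\alpha_{gi}\in(0,\pi)$, and we describe a view by its vector of angles $\alpha\in\mathbb R^N$.

**Lemma VI.1.** *In the half-plane case, there is a ball $B$ around $\alpha_g=(\alpha_{g1},\dots,\alpha_{gN})$ with the following property. If $\alpha\in B$ and $\alpha-\alpha_g$ is not a multiple of $\mathbf 1=(1,\dots,1)$, then $\alpha$ is the view from a pose with $x\neq x_g$ in some regular scene with home view $\alpha_g$.*

The proof is in Appendix D. We also use the following classical fact [20, Thm. 52.1], [21, §11.1]. If an equilibrium of a continuous vector field $F$ on $\mathbb R^n$ is locally asymptotically stable, then its *index*, the degree of $F/\|F\|$ on a small sphere around it, is $(-1)^n$.

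**Theorem VI.2.** *Fix a home view with $N\ge3$ and $\delta>0$.*

*(a) If the home is inside the convex hull of the landmarks, some universal law makes the home pose locally exponentially stable in every scene.*

*(b) If the home is outside, let $\kappa$ be any universal law. For $N\ge4$, the home pose is locally asymptotically stable in no regular scene. For $N=3$, it fails to be so in a nonempty open set of regular scenes.*

*Proof.* (a) Choose weights $w_i>0$ with $\sum_iw_i\beta_{gi}=0$. Use the Fermat–Weber law $v=\sum_iw_ib_i$ of [11], together with $\omega=\beta_{g1}\times b_1$. Then $\dot x=\sum_iw_ie_i$ for every heading. By (6), the derivative of $\|x-x_g\|^2$ is negative unless all $e_i$ vanish, which happens only at $x_g$. Hence the law is universal. The linearization at the home pose is block triangular. Its diagonal blocks are $-\sum_iw_id_{gi}^{-1}P_{\beta_{gi}}$ and $-1$, and both are negative definite.

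(b) Suppose that the home pose is asymptotically stable in some regular scene, as otherwise there is nothing to prove.

A zero of $\kappa$ at a view described in Lemma VI.1 would give a constant solution away from home, contrary to universality. The remaining views in $B$ are $\alpha_g-\psi\mathbf 1$, which are seen from the poses $(x_g,\psi)$. For small $\psi\ne0$ they are not zeros of $\kappa$, because an asymptotically stable equilibrium is isolated. After shrinking $B$, we therefore have
$$\kappa(\alpha)\ne0\quad\text{for all }\alpha\in B\setminus\{\alpha_g\}.$$

Now take any regular scene. Since $J$ has rank $3$, a small sphere $\Sigma$ around the home pose is mapped as
$$\Sigma\xrightarrow{\ \alpha\ }B\setminus\{\alpha_g\}\xrightarrow{\ \kappa\ }\mathbb R^3\setminus\{0\}.\tag{15}$$
The fields $(R_{s\psi}v,\omega)$, $0\le s\le1$, do not vanish on $\Sigma$. They join (15) to the closed-loop field. So the index of the home pose equals the degree of (15).

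If $N\ge4$, the punctured ball is homotopy equivalent to $S^{N-1}$, and every map from a $2$-sphere into it is null-homotopic. The index is then $0$ in every regular scene. This contradicts the value $-1$ in the stable scene.

If $N=3$, the index is $\operatorname{sign}(\det J)$ times the degree of $\kappa$ around $\alpha_g$. The second factor does not depend on the scene. By (12), $d_{g1}d_{g2}d_{g3}\det J$ is a linear form in the ranges, with nonzero coefficients $\pm\sin(\alpha_{gi}-\alpha_{gj})$. It vanishes at the positive ranges $d_{gi}=\sin\alpha_{gi}$. So it takes each sign on a nonempty open set of regular scenes. On one of these two sets the index is $+1$, which excludes asymptotic stability. ∎

Part (b) concerns the full pose. It says nothing about laws that hold the position while the robot keeps spinning, or about laws with memory.

## VII. CONCLUSIONS

In the model (1)–(2), a compass is unnecessary for planar bearing-only homing. One turning rule added to the ALV method gives global convergence in every unambiguous scene. For almost every scene with four or more landmarks, it needs no correspondences. The cost is the stability of the home pose. For pairwise non-parallel home bearings, no continuous memoryless law avoids this cost in all scenes unless the landmarks surround the home.

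We have not treated collision avoidance, occlusions, or an unknown rotation in all of $SO(3)$. Theorem V.1 covers errors in the bearings but not drift in the turning actuator, which could push the heading past its correct value. The results are analytical, and the length of typical transients remains to be measured.

## APPENDIX

### A. Proof of Proposition III.4

Put $x_g=0$, so that $x_i=d_{gi}\beta_{gi}$.

(a) At a matching pose, $x_i-x$ is parallel to $R_\psi x_i$. Hence every landmark satisfies the following equation in $p$:
$$\|p\|^2\sin\psi-x\times R_\psi p=0 .$$
If $x\ne0$, this describes a circle or a line through the origin, and the scene is not regular. If $x=0$, matching forces $R_\psi=I$.

Conversely, suppose that the home and the landmarks lie on a circle. Move $x$ from the home along a short arc of that circle. By the inscribed angle theorem, all the bearings rotate through the same angle $\psi$. So $(x,\psi)$ has the home view. The collinear case is excluded by our standing assumption; in that case a short move along the line would leave the view unchanged.

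(b) The home bearings are distinct. So at a matching pose there is a permutation $\tau$ with $b_i=\beta_{g\tau(i)}$ for all $i$. This implies
$$d_{gi}\,\big(\beta_{gi}\times R_\psi\beta_{g\tau(i)}\big)=x\times R_\psi\beta_{g\tau(i)},\qquad i=1,\dots,N.\tag{16}$$
Fix $\tau$ and suppose that $x\ne0$.

If none of the coefficients on the left vanishes, (16) expresses the vector of ranges as a smooth function of the three parameters $(x,\psi)$.

If the $i$-th coefficient vanishes, then $\psi$ belongs to a finite set modulo $2\pi$, and $x$ is parallel to $\beta_{gi}$. Since $x\ne0$ and $\delta>0$, this happens for only one index $i$. The vector of ranges is then a smooth function of two parameters, namely $d_{gi}$ and the coordinate of $x$ along $\beta_{gi}$.

The ambiguous range vectors thus lie in finitely many smooth images of open sets of dimension at most $3$. These have measure zero in $\mathbb R^N$ for $N\ge4$. ∎

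### B. Proofs of Lemma III.6 and Proposition III.7

*Proof of Lemma III.6.* At a matching pose $(x_g,\psi_0)$, the rotation $R_{\psi_0}$ permutes the home bearings. This proves the first two claims.

Near such a pose, the admissible bearing closest to $\beta_{gj}$ is the one that equals $\beta_{gj}$ at the pose itself. Hence, locally,
$$W(x,\psi)=\sum_i\|b_i(x,\psi)-b_i(x_g,\psi_0)\|.$$
An unambiguous scene is regular by Proposition III.4(a), so $J$ has rank $3$. This gives the bound near $M$.

As $\|x\|\to\infty$, the differences between the $b_i$ tend to zero. So $W\ge\|\beta_{g1}-\beta_{g2}\|-o(1)$, uniformly in $\psi$. The remaining poses form a compact set modulo $2\pi$, on which $W$ is continuous and positive. ∎

*Proof of Proposition III.7.* Let $u=\sum_i\beta_i-R_\psi m$. Near $x_g$, the Hessian of $\varphi$ in $x$ is $H=\sum_id_i^{-1}P_{\beta_i}$, and $H\succeq aI$ for some $a>0$. By Theorem III.5, for large $t$ the robot is in this region. There
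$$\dot u=-Hu-\omega R_{\psi+\pi/2}\,m.$$

Since $\psi$ is nondecreasing, the function $V=\|u\|+2N(\psi_\infty-\psi)$ is nonnegative. Almost everywhere,
$$\dot V\le-a\|u\|+N\omega-2N\omega=-a\|u\|-N\omega .$$
For large $t$ the nearest point of $M$ is $(x_g,\psi_\infty)$. Lemma III.6 and (5) give
$$c\mu(\psi_\infty-\psi)\le\mu W\le\|u\|+\omega/k .$$
Hence $V\le C(a\|u\|+N\omega)$, and $\dot V\le-\lambda V$ with $\lambda=1/C$.

Finally, $R_{\psi_\infty}m=m$, so $\sum_ie_i=u+(R_\psi-R_{\psi_\infty})m$ has norm at most $V$. By (7) and Lemma III.6, applied at the pose $(x,0)$,
$$V\ge\mu W(x,0)\ge\mu c\|x-x_g\|$$
for large $t$. ∎

### C. Proof of Theorem V.1

Throughout, $v$, $W$ and $\omega$ denote the noise-free values at the current pose.

***Step 1) The heading converges.*** We have $[\hat W-\Delta]_+\le W$ and $\|\hat v\|+\Delta\ge\|v\|$. Hence $0\le\hat\omega\le\omega$. By Lemma III.2, $\psi\to\psi_\infty$ and $\int_0^\infty\hat\omega\,dt<2\pi$.

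***Step 2) The position is bounded.*** By (9),
$$\dot\varphi\le-\|v\|^2+\Delta\|v\|+C\hat\omega(1+\varphi).\tag{17}$$
As $\|x\|\to\infty$ we have $\|v\|\ge N-\|m\|-o(1)$. Take $\Delta<N-\|m\|$. Then the first two terms of (17) have a nonpositive sum whenever $\varphi$ is large enough. Gronwall's inequality, applied on the intervals where this is so, shows that $\varphi$ is bounded.

***Step 3) The final heading is accurate.*** Since $-\|v\|^2+\Delta\|v\|\le(\Delta^2-\|v\|^2)/2$, integrating (17) gives
$$\int_0^T\|v\|^2dt\le\Delta^2T+O(1).$$
So the upper limit of the time average of $\|v\|$ is at most $\Delta$. From (14), $\eta(s)\ge\mu s$ and $\mu\le1/5$ we get
$$\mu W\le\mu[\hat W-\Delta]_++2\mu\Delta\le\hat\omega/k+\|v\|+3\Delta .$$
Averaging in time gives $\liminf_{t\to\infty}W\le4\Delta/\mu$. For small $\Delta$, Lemma III.6 then provides $(x_g,\psi_0)\in M$ with $|\psi_\infty-\psi_0|\le C\Delta$. Since $R_{\psi_0}m=m$, we have $\|R_\psi m-m\|\le C\Delta$ for all large $t$.

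***Step 4) The final position is accurate.*** By Step 3, for all large $t$,
$$\|\dot x+\operatorname{grad}_x\varphi(x,0)\|\le C\Delta .$$
The function $\varphi(\cdot,0)$ is convex, is minimal at $x_g$, and has a positive definite Hessian there. So its derivative along any unit ray from $x_g$ is at least $c\min\{1,\|x-x_g\|\}$. Therefore
$$\frac{d}{dt}\|x-x_g\|\le-c\min\{1,\|x-x_g\|\}+C\Delta$$
for almost all large $t$. If $C\Delta<c$, this gives $\limsup_{t\to\infty}\|x-x_g\|\le C\Delta/c$. These constants depend on neither the initial pose nor the errors. ∎

### D. Proof of Lemma VI.1

***Step 1) A family of scenes.*** Choose $B$ so small that, for every $\alpha\in B$, there is an open interval $\mathcal I$ of headings $\psi$ with
$$\alpha_{gi}<\alpha_i+\psi<\pi\qquad\text{for all }i .$$
Write $\zeta=\alpha-\alpha_g$, so that $\zeta_i+\psi\in(0,\pi)$ for $\psi\in\mathcal I$.

Put the home at the origin and the robot at $x=(1,0)$, with heading $\psi\in\mathcal I$. The ray from the origin at angle $\alpha_{gi}$ meets the ray from $x$ at angle $\alpha_i+\psi$. Place landmark $i$ at the intersection. Take $r$ smaller than all the distances $d_i(x)$ and $d_{gi}$. (For a prescribed $r$, scale the scene up.)

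This scene has home view $\alpha_g$, and the robot sees $\alpha$. By the law of sines,
$$d_{gi}=\frac{\sin(\alpha_i+\psi)}{\sin(\zeta_i+\psi)}=\cos\alpha_{gi}+\sin\alpha_{gi}\cot(\zeta_i+\psi).\tag{18}$$

***Step 2) One of them is regular.*** Suppose that none of these scenes is regular. The home bearings are not parallel, so in each scene the landmarks lie on a circle through the origin. This means that $d_{gi}=a_1\cos\alpha_{gi}+a_2\sin\alpha_{gi}$ for some $a_1,a_2$ depending on $\psi$. By (18),
$$\cot(\zeta_i+\psi)=(a_1-1)\cot\alpha_{gi}+a_2\qquad\text{for all }i.\tag{19}$$

Suppose first that two of the $\zeta_i$ are equal. The numbers $\cot\alpha_{gi}$ are distinct, so (19) forces $a_1=1$. Then all the $\zeta_i$ are equal, which the hypothesis excludes.

Hence the $\zeta_i$ are distinct, and they remain distinct modulo $\pi$. Since $N\ge3$, there is a vector $w\ne0$ orthogonal to both $\mathbf 1$ and $(\cot\alpha_{gi})_i$. By (19), the meromorphic function
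$$\psi\mapsto\sum_iw_i\cot(\zeta_i+\psi)$$
vanishes on $\mathcal I$, and therefore identically. But it has a pole at $-\zeta_i$ whenever $w_i\ne0$. This contradiction proves the lemma. ∎
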